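# ON THE ASYMPTOTIC VALUE OF TENSOR POWERS OF INTEGER COVERING PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be an integer covering program with nonnegative coefficients and positive costs and right-hand sides. Pemantle, Propp, and Ullman gave a sufficient condition for the value of the $n$th tensor power of $P$ to grow at the same exponential rate as its linear relaxation, and asked whether the condition is sharp. It is shown here that for every such $P$ this value lies between $\lambda^n$ and $O(n^2\lambda^n)$, where $\lambda$ is the largest relaxed value obtained by raising the coefficients and right-hand sides to a common power $t\in[0,1]$. This gives a necessary and sufficient condition and shows that the earlier one is not necessary. When the new condition holds strictly, the ratio of the integer value to the relaxed value tends to 1 exponentially fast. Products of unequal factors with coefficients in a bounded range are also treated, as are packing programs in which some variable has all its coefficients strictly below the right-hand sides.

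**Key words.** integer program, linear program, tensor power, covering, integrality gap

**AMS subject classifications.** 90C10; secondary, 05C65, 94A15

## 1. Definitions and notations

A *minimization program* is a triple $P=(A,b,c)$, in which $A=(a_{ij})$ is a nonnegative real $m$-by-$d$ matrix with no zero row, and $b$ and $c$ are positive vectors of lengths $m$ and $d$. It stands for the problem

$$\text{minimize } c^Tx\quad\text{subject to } Ax\ge b,\quad x\ge0 \text{ and integral}.$$

The optimum is the *value* $v(P)$. Allowing real $x\ge 0$ gives the *LP-relaxation*, whose optimum is $v^*(P)$. The *tensor product* of two programs is $P\otimes P'=(A\otimes A',b\otimes b',c\otimes c')$. Thus the rows and columns of $P^{\otimes n}$ are sequences $I=(i_1,\dots,i_n)$ and $J=(j_1,\dots,j_n)$, and its coefficients are $a_{IJ}=\prod_k a_{i_kj_k}$.

The main theorem of Pemantle, Propp, and Ullman [9] says that $v(P^{\otimes n})^{1/n}\to v^*(P)$ whenever some optimal solution $\alpha$ of the LP-relaxation satisfies

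$$\prod_j (a_{ij}/b_i)^{a_{ij}\alpha_j}\le1\quad\text{for all } i,\tag{1}$$

the product being over the $j$ with $a_{ij}>0$. They ask whether (1) is sharp. We shall remove the hypothesis, identify the limit for every minimization program, and bound the error by a fixed power of $n$.

For $0\le t\le1$, let $P_t$ be the program with coefficients $a_{ij}^t$, right-hand sides $b_i^t$, and the original costs $c_j$. Zero coefficients are to remain zero, *even when $t=0$*. Put

$$\phi_P(t)=v^*(P_t),\qquad \lambda(P)=\max_{0\le t\le1}\phi_P(t).$$

**Theorem 1.** *For every minimization program $P$ there is a constant $C$ such that, for all $n\ge1$,*

$$\lambda(P)^n\le v(P^{\otimes n})\le C\max_{0\le t\le1}n^{2-t}\phi_P(t)^n\le Cn^2\lambda(P)^n .$$

*In particular, $v(P^{\otimes n})^{1/n}\to\lambda(P)$.*

The maximum may occur inside the interval. For the matrix $\left(\begin{smallmatrix}2&1/4\\1/4&2\end{smallmatrix}\right)$ with $b=c=(1,1)^T$, we have $\phi_P(t)=2/(2^t+4^{-t})$. Here $v^*(P)=8/9$, whereas the limit is $\phi_P(1/3)=2^{5/3}/3$.

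Some polynomial factor is unavoidable: Proposition 9 shows that $n^2$ cannot be replaced by $o(n)$. We do not determine the best exponent between 1 and 2.

The factors need not be equal. Define the *spread* of $P$ to be the least $M\ge1$ such that all nonzero ratios $a_{ij}/b_i$ lie in $[1/M,M]$.

**Theorem 2.** *Let $Q=P^{(1)}\otimes\cdots\otimes P^{(n)}$ be a product of minimization programs of spread at most $M$, and let $m_Q$ be the number of constraints of $Q$. Then $\lambda(Q)=\max_t\prod_k\phi_{P^{(k)}}(t)$, and*

$$\lambda(Q)\le v(Q)\le 24M^4n^2(1+\ln m_Q)\,\lambda(Q).$$

To compare the integer and relaxed values, set

$$\kappa(P)=\sup_{0\le t<1}\left(\frac{\phi_P(t)}{\phi_P(1)}\right)^{1/(1-t)} .$$

**Theorem 3.** *Let $P$ be a minimization program, and let $R_n=v(P^{\otimes n})/v^*(P)^n$.*

(i) *If $\kappa(P)>1$, then $R_n$ grows exponentially.*

(ii) *If $\kappa(P)=1$, then $1\le R_n=O(n^2)$.*

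(iii) *If $\kappa(P)<1$, then $R_n=1+O(\rho^n)$ for some $\rho\in(0,1)$.*

*Hence $v(P^{\otimes n})^{1/n}\to v^*(P)$ if and only if $\kappa(P)\le1$.*

Multiplying $b$ by $\beta>0$ divides $\kappa$ by $\beta$. So in the family $(A,\beta b,c)$, case (ii) occurs for exactly one value of $\beta$. For every larger $\beta$, the conclusion of [9] improves to an asymptotic equality without $n$th roots.

Theorem 3 answers the sharpness question in the negative. Consider minimizing $x_1+x_2$ subject to $2x_1\ge1$ and $x_2\ge4$. The only relaxed optimum is $(1/2,4)$, and it violates (1) in the first row. But $\phi_P(t)=2^{-t}+4^t$ has derivative at least $\ln2$ on $[0,1]$. Therefore $\kappa(P)<1$, and $v(P^{\otimes n})\sim(9/2)^n$.

Finally, a *maximization program* asks for the largest $c^Tx$ subject to $Ax\le b$, with $x\ge0$ integral. Here $b$ and $c$ are positive, and $A$ is nonnegative with no zero column. We use $v$ and $\otimes$ as before. Let $\mu_j=\max_i a_{ij}/b_i$, and let $\psi_P(s)$ be the relaxed optimum after each $c_j$ is replaced by $c_j\mu_j^{-s}$.

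**Theorem 4.** *If $P$ is a maximization program with $\min_j\mu_j<1$, then*

$$v(P^{\otimes n})^{1/n}\to\min_{s\ge0}\psi_P(s).$$

If $\min_j\mu_j>1$, every power has value 0. The remaining case, $\min_j\mu_j=1$, contains the Shannon capacity problem, and the formula can fail there. For the pentagon it would give $5/2$ instead of $\sqrt5$ [6].

Section 2 discusses earlier work, relates (1) to $\kappa$, and gives examples. Theorems 1 and 2 are proved in §3, Theorem 3 in §4, and Theorem 4 in §5.

## 2. Background and preliminary results

When $A$ is the incidence matrix of a hypergraph and $b$ and $c$ consist of 1's, $v$ and $v^*$ are the covering number and the fractional covering number. In this case $\phi_P$ is constant, and the limit in Theorem 1 is due to McEliece and Posner [7]; see also Berge and Simonovits [1]. Lovász's greedy bound [5] gives $R_n=O(n)$ for hypergraphs, and Kuang and Wang [4] recently proved $R_n\le2$ for the triangle. Pemantle, Propp, and Ullman extended the greedy bound to programs with $a_{ij}\le b_i$, and they treated condition (1) by random selection.

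The closest other work that we know is in information theory. Suppose that all costs are 1 and the columns of $A$ are probability vectors. Then $A$ is a channel, and a feasible vector for $P^{\otimes n}$ is a code whose output distribution dominates a multiple of a product distribution. This is a one-sided, infinite-order form of the Rényi resolvability problem of Yu and Tan [13], which Yu [12] treats for all orders. In that setting, the limit in Theorem 1 and the threshold in Theorem 3 should be regarded as linear-programming counterparts of those results, and we claim no priority for the exponential rates there.

The theorems above allow arbitrary positive costs and also control the subexponential factor. Sorting pairs $(I,J)$ into types, as in [9], loses a power of $n$ that grows with $md$, and it relies on repeated factors. The argument of §3 uses no types. This is why the exponent in Theorem 1 is absolute and why Theorem 2 is possible.

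Several of our tools are standard. The lower bound uses subadditive cuts [8], and integer solutions come from randomized rounding in the manner of Raghavan and Thompson [10]. Behind Theorem 4 is the principle that small coefficients make packing nearly fractional, which appears in Elias's work on list decoding [2].

Dividing each row by its right-hand side changes none of the quantities of §1 and commutes with $\otimes$. Unless stated otherwise, we therefore take $b_i=1$. We write $A_t$ for the matrix of $P_t$.

**Definition 5.** For $\gamma>0$, the *truncated value* $w_\gamma(P)$ of a minimization program is the minimum of $c^Tx$ over real $x\ge0$ satisfying

$$\sum_j\min(a_{ij},1/\gamma)\,x_j\ge1\quad\text{for all } i.$$

**Proposition 6.** *If $P$ has spread at most $M$ and $s,t\in[0,1]$, then*

(i) $\phi_{P\otimes P'}(t)=\phi_P(t)\phi_{P'}(t)$;

(ii) $\phi_P(s)\le M^{|s-t|}\phi_P(t)$;

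(iii) $\phi_P(t)\le w_1(P)\le v(P)$.

*Proof.* We have $(P\otimes P')_t=P_t\otimes P'_t$. Tensor products of feasible vectors are feasible, both for the relaxation and for its dual, so $v^*$ is multiplicative [9, Proposition 4]. This gives (i). Part (ii) follows from $M^{|s-t|}A_s\ge A_t$.

The first inequality in (iii) holds because $\min(a,1)\le a^t$. For the second, take a feasible integer vector $x$ and a row $i$. If $a_{ij}\ge1$ for some $j$ with $x_j\ge1$, that term alone satisfies the truncated constraint. Otherwise truncation leaves the row sum unchanged. □

Parts (i) and (iii) prove the lower bounds in Theorems 1 and 2, together with the formula for $\lambda(Q)$. By (ii), the maximum defining $\lambda$ is attained and $1/M\le\kappa\le M$. Also, $\lambda(P)$ can be found within a factor $M^{1/N}$ by solving $N+1$ linear programs of the size of $P$.

For a vector $\alpha$, put

$$g_i(\alpha)=\sum_j\alpha_ja_{ij}\ln a_{ij},$$

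with $0\ln0=0$. Condition (1) says that $g_i(\alpha)\le0$ for every $i$. Call $y$ *dual optimal* if $y\ge0$, $A^Ty\le c$, and $\sum_iy_i=v^*(P)$.

**Proposition 7.** *The LP-relaxation of $P$ has an optimal solution $\alpha$ such that*

$$\sum_iy_ig_i(\alpha)\le v^*(P)\ln\kappa(P)$$

*for every dual optimal $y$.*

*Proof.* Let $x^t$ be optimal for the relaxation of $P_t$. These vectors are bounded, so they converge to some $\alpha$ along a sequence $t\uparrow1$. By continuity, $\alpha$ is optimal for the relaxation of $P$. If $y$ is dual optimal, then

$$y^T(A-A_t)x^t\le c^Tx^t-\sum_iy_i=\phi_P(t)-v^*(P)\le(\kappa^{1-t}-1)v^*(P).$$

Divide by $1-t$ and pass to the limit. □

A *symmetry* of $P$ is a pair of row and column permutations preserving $A$ and $c$. The next proposition shows that Theorem 3 contains the main theorem of [9]. It also explains the observation made there that (1) is sharp for the matrices $\left(\begin{smallmatrix}x&y\\y&x\end{smallmatrix}\right)$ with unit costs.

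**Proposition 8.** *Condition (1) implies $\kappa(P)\le1$, and strict inequality in every row implies $\kappa(P)<1$. Conversely, if $\kappa(P)\le1$ and the symmetries of $P$ are transitive on rows, then some relaxed optimum satisfies (1).*

*Proof.* Suppose that $\alpha$ is optimal and $g_i(\alpha)\le-\epsilon\le0$ for all $i$. Since $a^t\ge a-(1-t)a\ln a$,

$$\sum_ja_{ij}^t\alpha_j\ge1+(1-t)\epsilon\ge(1+\epsilon)^{1-t}.$$

Hence $\kappa\le1/(1+\epsilon)$.

For the converse, averaging over the symmetries produces a constant dual optimal vector. Proposition 7 then gives an optimal $\alpha$ with $\sum_ig_i(\alpha)\le0$. Its average $\bar\alpha$ is also optimal, and $g_i(\bar\alpha)=m^{-1}\sum_lg_l(\alpha)\le0$ for each $i$. □

*Remark.* The example $A=\left(\begin{smallmatrix}1&1/2\\1/3&1\end{smallmatrix}\right)$ of [9] satisfies (1) strictly, so Theorem 3 gives $v(P^{\otimes n})\sim(7/5)^n$. This is incompatible with the inequality $v(P\otimes P')\ge v^*(P)v(P')$ stated in [9, Proposition 5]. The proof of that inequality needs an auxiliary vector to be integral, as it is when the ratios $a_{ij}/b_i$ are integers. In general the inequality fails: for "minimize $x$ subject to $3x\ge4$" we have $v(P\otimes P)=2<8/3=v^*(P)v(P)$. Neither the main theorems of [9] nor our proofs use it.

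The factor $n^2$ in Theorem 1 will arise as one factor $n$ for truncation and one for rounding. Each loss can occur.

**Proposition 9.** (i) *There is a program with $\kappa(P)=1$ and $w_1(P^{\otimes n})=\Omega(n\lambda(P)^n)$.*

(ii) *There is a program with $w_1(P^{\otimes n})=O(\lambda(P)^n)$ and $v(P^{\otimes n})=\Omega(n\lambda(P)^n)$.*

*Proof.* For $0<\sigma\le1$, take unit costs and

$$A=\begin{pmatrix}2^\sigma&0\\0&2^{-\sigma}\end{pmatrix}\otimes\begin{pmatrix}2&1/2\\1/2&2\end{pmatrix}.$$

Then $\phi_P(t)=2(2^{\sigma t}+2^{-\sigma t})/(2^t+2^{-t})$, so $\lambda(P)=2$.

Let $U$ be a sum of $n$ independent uniform signs, and put $p(u)=\mathbf P(U=u)$. The matrix $A^{\otimes n}$ is block diagonal. For each $u$ it has $2^np(u)$ blocks with entries $2^{\langle I,J\rangle-\sigma u}$, where $I,J\in\{\pm1\}^n$. After truncation, each block has constant row and column sums, so constant vectors solve both its relaxation and the dual. Therefore

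$$w_1(P^{\otimes n})=2^n\sum_u\frac{p(u)}{\mathbf E\min(1,2^{U-\sigma u})}.\tag{2}$$

For (i), take $\sigma=1$, so that $\phi_P$ is constant. We consider only $u\equiv n\pmod 2$. We have $p(u+2)\le\frac23p(u)$ for $u\ge n/5$, and $p(u-2)\le3p(u)$ for $u\le n/2$. When $n/5\le u\le n/2$, the denominator in (2) is thus at most

$$p(u)\Big(\sum_{k\ge0}(2/3)^k+\sum_{k\ge1}(3/4)^k\Big)=6p(u).$$

There are at least $3n/20-1$ such $u$, which proves (i).

For (ii), take $\sigma=1/12$ and $n\ge8$. Given $|u|\le n$, put $\theta=|u|/(4n)+2/\sqrt n\le1$ and $Z=e^{\theta U}$. Then $\mathbf EZ\ge e^{n\theta^2/3}$ and $\mathbf EZ^2\le e^{2n\theta^2}$. The event $Z\ge\frac12\mathbf EZ$ implies $U\ge n\theta/3-(\ln2)/\theta\ge\sigma u$. By the Paley–Zygmund inequality,

$$\mathbf P(U\ge\sigma u)\ge\frac{(\mathbf EZ)^2}{4\mathbf EZ^2}\ge\tfrac14e^{-16-u^2/(4n)}.$$

The even moments of $U/\sqrt n$ are at most those of a standard normal variable, so $\mathbf Ee^{U^2/(4n)}\le\sqrt2$. Hence (2) is $O(2^n)$.

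Spencer's theorem [11] provides an absolute constant $K_0$ with the following property: for any $n$ or fewer vectors $J\in\{\pm1\}^n$, some $I\in\{\pm1\}^n$ has $|\langle I,J\rangle|\le K_0\sqrt n$ for all of them. So an integer vector of cost at most $n$ leaves some row of a block with sum at most $n2^{K_0\sqrt n-\sigma u}$. Every block with $\sigma u>K_0\sqrt n+\log_2n$ therefore has value greater than $n$. By the central limit theorem, the proportion of such blocks has a positive limit. □

## 3. Proof of Theorems 1 and 2

Solutions of the programs $P_t$ satisfy constraints with coefficients $a^t$, whereas we need coefficients $\min(a,1)$. The two agree if $t=0$ and $a\ge1$, and also if $t=1$ and $a\le1$. For every $t$, they agree within a constant factor if $a$ is of order 1.

We shall move from $t=0$ to $t=1$, changing one tensor factor at a time. Any weight that passes from small coefficients to large ones must then pass through coefficients of order 1. A suitable sum of the vectors met along the way will therefore satisfy all the truncated constraints at once. The calculation combines exponential tilting with a pivotal-coordinate estimate of the kind familiar from the Margulis–Russo formula.

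Let $Q$ be as in Theorem 2, and write $a^{(k)}_{ij}$ for the coefficients of $P^{(k)}$. For each $k$ and $t$, choose an optimal solution $x^{k,t}$ of the relaxation of $P^{(k)}_t$. Each row $i$ of $P^{(k)}$ determines a probability distribution

$$\pi_i^{k,t}(j)=\frac{(a^{(k)}_{ij})^t\,x_j^{k,t}}{\sum_l(a^{(k)}_{il})^t\,x_l^{k,t}}\tag{3}$$

on the columns with $a^{(k)}_{ij}>0$. The denominator is at least 1. For $0\le r<n$ and $1\le k\le n$, put

$$\delta_{rk}=\max_i\frac12\sum_j\left|\pi_i^{k,(r+1)/n}(j)-\pi_i^{k,r/n}(j)\right|,\qquad\Delta=\sum_{r,k}\delta_{rk}.$$

Each $\delta_{rk}$ is at most 1, so $\Delta\le n^2$.

**Lemma 10.** *For every $\gamma>0$,*

$$w_\gamma(Q)\le(2+M^4\Delta)\max_{0\le t\le1}\gamma^{1-t}\phi_Q(t).$$

*Proof.* For $\mathbf t=(t_1,\dots,t_n)$, let $x^{\mathbf t}=x^{1,t_1}\otimes\cdots\otimes x^{n,t_n}$. Let $\mathbf t(r,k)$ have its first $k-1$ entries equal to $(r+1)/n$ and the others equal to $r/n$. List these vectors in lexicographic order of $(r,k)$, and append $\mathbf 1=(1,\dots,1)$. The list begins with $\mathbf 0$, and the successor of $\mathbf t(r,k)$ is obtained by raising its $k$th entry to $(r+1)/n$. Define

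$$x=\gamma x^{\mathbf 0}+x^{\mathbf 1}+M^3\sum_{r,k}\delta_{rk}\,\gamma^{1-r/n}x^{\mathbf t(r,k)}.\tag{4}$$

By Proposition 6, the cost of $x^{\mathbf t(r,k)}$ is at most $M\phi_Q(r/n)$. The cost of $x$ is therefore within the stated bound. It remains to check the truncated constraints.

Fix a row $I=(i_1,\dots,i_n)$, and write

$$F(\mathbf t)=\sum_J\min(a_{IJ},1/\gamma)\,x_J^{\mathbf t}.$$

Under $\mathbf P_{\mathbf t}$, let $j_1,\dots,j_n$ be independent, with $j_k$ distributed according to $\pi_{i_k}^{k,t_k}$. Put

$$L=\ln M,\qquad\xi_k=\ln a^{(k)}_{i_kj_k}\in[-L,L],\qquad S=\ln\gamma+\sum_k\xi_k.$$

Since the denominators in (3) are at least 1,

$$F(\mathbf t)\ge\gamma^{-1}\,\mathbf E_{\mathbf t}\Big[\min(e^S,1)\exp\Big(-\sum_kt_k\xi_k\Big)\Big].\tag{5}$$

At the two ends of the list, this gives

$$\gamma F(\mathbf 0)\ge\mathbf P_{\mathbf 0}(S\ge0),\qquad F(\mathbf 1)\ge\mathbf P_{\mathbf 1}(S<0).\tag{6}$$

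Now let $\mathbf t=\mathbf t(r,k)$ and $t=r/n$. All entries of $\mathbf t$ are within $1/n$ of $t$, so $\sum_lt_l\xi_l\le t(S-\ln\gamma)+L$. Also $\min(e^S,1)e^{-tS}\ge e^{-|S|}$. Hence (5) yields

$$\gamma^{1-t}F(\mathbf t)\ge M^{-1}\mathbf E_{\mathbf t}e^{-|S|}\ge M^{-3}\,\mathbf P_{\mathbf t}(|S|\le2L).\tag{7}$$

Let $\mathbf t'$ be the successor of $\mathbf t$. The variable $S'=S-\xi_k$ is independent of $j_k$, and it has the same law under $\mathbf P_{\mathbf t}$ and $\mathbf P_{\mathbf t'}$. For every possible $j_k$, the conditional probability that $S\ge0$ lies between $\mathbf P(S'\ge L)$ and $\mathbf P(S'\ge-L)$. The two laws of $j_k$ are within $\delta_{rk}$ in total variation. It follows that

$$\begin{aligned}
\mathbf P_{\mathbf t'}(S\ge0)-\mathbf P_{\mathbf t}(S\ge0)&\le\delta_{rk}\,\mathbf P_{\mathbf t}(-L\le S'<L)\\
&\le\delta_{rk}\,\mathbf P_{\mathbf t}(|S|\le2L)\\
&\le M^3\delta_{rk}\,\gamma^{1-r/n}F(\mathbf t),
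\end{aligned}$$

the last step by (7). When we sum over $(r,k)$, the left side telescopes. Together with (4) and (6), this gives

$$\sum_J\min(a_{IJ},1/\gamma)x_J\ge\mathbf P_{\mathbf 0}(S\ge0)+\mathbf P_{\mathbf 1}(S<0)+\big[\mathbf P_{\mathbf 1}(S\ge0)-\mathbf P_{\mathbf 0}(S\ge0)\big]=1.$$

The vector $x$ does not depend on $I$, so it satisfies every truncated constraint. □

Two more lemmas are needed. Their proofs follow the deduction of the theorems.

**Lemma 11.** *Let $P$ be a minimization program with at most $m$ constraints. Let $\gamma>0$ and $\theta>1$, and suppose that $\eta=m\,e^{-\gamma(\theta-1-\ln\theta)}<1$. Then*

$$v(P)\le\frac{\theta}{1-\eta}\,w_\gamma(P).$$

*In particular, $v(P)\le8w_\gamma(P)$ whenever $\gamma\ge1+\ln m$.*

**Lemma 12.** *For a fixed minimization program $P$, the optimal solutions of the relaxations of $P_t$ can be chosen so that each probability in (3) is a function of bounded variation in $t\in[0,1]$.*

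*Proof of Theorem 2.* Only the upper bound remains. Take $\gamma=1+\ln m_Q\ge1$. Lemmas 10 and 11 give

$$v(Q)\le8(2+M^4n^2)\,\gamma\,\lambda(Q)\le24M^4n^2\gamma\,\lambda(Q).\qquad\square$$

*Proof of Theorem 1.* Use the solutions of Lemma 12 in every factor. Let $K$ be the sum, over all $i$ and $j$, of the variations of the functions (3). Then $\sum_r\delta_{rk}\le K$ for each $k$, so $\Delta\le Kn$. With $\gamma=n(1+\ln m)\ge1+\ln(m^n)$, Lemmas 10 and 11 give

$$v(P^{\otimes n})\le8(2+M^4Kn)(1+\ln m)\max_{0\le t\le1}n^{1-t}\phi_P(t)^n.$$

This is the required upper bound. □

*Proof of Lemma 11.* Let $x$ attain $w_\gamma(P)$, and put $u_{ij}=\min(\gamma a_{ij},1)$, so that $\sum_ju_{ij}x_j\ge\gamma$. Let the $X_j$ be independent Poisson variables with means $\theta x_j$. If $X$ violates row $i$, then $\sum_ju_{ij}X_j<\gamma$. By Markov's inequality, the probability of this is at most

$$\theta^\gamma\,\mathbf E\,\theta^{-\sum_ju_{ij}X_j}=\theta^\gamma\exp\Big(-\theta\sum_jx_j(1-\theta^{-u_{ij}})\Big)\le\theta^\gamma e^{-(\theta-1)\gamma}.$$

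Here we used $1-\theta^{-u}\ge u(1-1/\theta)$ for $0\le u\le1$. Thus $X$ is feasible with probability at least $1-\eta$, and

$$(1-\eta)v(P)\le\mathbf E\,c^TX=\theta w_\gamma(P).$$

For the last assertion take $\theta=4$, which makes $\eta\le1/e$. □

*Proof of Lemma 12.* Add slack variables, so that the constraints become $A_tx-z=\mathbf 1$ with $x,z\ge0$. For each $t$, some basic feasible solution is optimal. The entries of $A_t$ extend to real-analytic functions on the whole line. Such a function either vanishes identically or has finitely many zeros in $[0,1]$.

Discard the bases whose determinants vanish identically. By Cramer's rule, the coordinates and the cost of each remaining basic solution are quotients of such analytic functions. Remove finitely many points from $[0,1]$ so that, on each interval left over, the determinants, the coordinates, and the pairwise differences of costs all have constant sign. On each of these intervals a single basis is optimal throughout, and we use its solution. At the removed points we use any optimal solution.

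On each interval, (3) is again a quotient of functions analytic on the whole line, and so is its derivative. The derivative therefore changes sign only finitely often. Thus (3) consists of finitely many monotone pieces. Since its values lie in $[0,1]$, it has bounded variation. □

## 4. Proof of Theorem 3

By definition, $\kappa(P)\le1$ if and only if $\lambda(P)=v^*(P)$. Parts (i) and (ii) thus follow from Theorem 1. For (iii), we divide the rows of $P^{\otimes n}$ into two classes. The first is satisfied by rounding a relaxed optimum with almost no loss. The second is satisfied at exponentially smaller cost, by applying Theorem 1 to a program with perturbed right-hand sides.

Write $v^*=v^*(P)$ and $\epsilon=-\frac12\ln\kappa(P)>0$. Let $M$ be the spread of $P$ and $L=\ln M$. Since $1/M\le\kappa<1$, we have $L>0$. Take $\alpha$ from Proposition 7, and set

$$\pi_i(j)=\frac{a_{ij}\alpha_j}{(A\alpha)_i},\qquad h_i=\sum_j\pi_i(j)\ln a_{ij}=\frac{g_i(\alpha)}{(A\alpha)_i}.$$

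If $y$ is dual optimal, complementary slackness gives $(A\alpha)_i=1$ whenever $y_i>0$. Proposition 7 therefore implies

$$\sum_iy_i(h_i+\epsilon)\le-\epsilon v^*<0\quad\text{for every dual optimal } y.\tag{8}$$

Call a row $I$ *ordinary* if $\sum_k(h_{i_k}+\epsilon)\le0$, and *exceptional* otherwise.

*The ordinary rows.* Put $\gamma=e^{\epsilon n/2}$ and $\zeta=e^{-\epsilon^2n/(8L^2)}$. Fix an ordinary row $I$, and choose the $j_k$ independently from the distributions $\pi_{i_k}$. Then $\ln a_{IJ}$ is a sum of $n$ independent terms in $[-L,L]$, and its mean is at most $-\epsilon n$. Hoeffding's inequality [3] says that such a sum exceeds its mean by $u>0$ with probability at most $e^{-u^2/(2nL^2)}$. Hence $\mathbf P(a_{IJ}>1/\gamma)\le\zeta$. Since $(A\alpha)_i\ge1$ for all $i$,

$$\sum_J\min(a_{IJ},1/\gamma)(\alpha^{\otimes n})_J\ge\mathbf P(a_{IJ}\le1/\gamma)\ge1-\zeta.$$

The program consisting of the ordinary rows therefore has $w_\gamma\le(v^*)^n/(1-\zeta)$.

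Apply Lemma 11 to this program with $\theta=1+\gamma^{-1/3}$. We have $\theta-1-\ln\theta\ge(\theta-1)^2/4$ for $1\le\theta\le2$, so $\eta\le m^n\exp(-\gamma^{1/3}/4)$. Thus $\zeta$, $\theta-1$, and $\eta$ all tend to zero at least exponentially fast. Consequently, some integer vector satisfies the ordinary rows at cost at most $(1+O(\rho_1^n))(v^*)^n$, where $\rho_1<1$.

*The exceptional rows.* For $s>0$, let $P^{[s]}$ have the same matrix and costs as $P$, but right-hand sides $e^{s(h_i+\epsilon)}$. In its $n$th power, every exceptional row has right-hand side greater than 1. Any feasible vector for that power therefore satisfies the exceptional rows of $P^{\otimes n}$. We claim that

$$\lambda(P^{[s]})<v^*\quad\text{for all sufficiently small } s>0.\tag{9}$$

Let

$$Y=\{(t,y):0\le t\le1,\ y\ge0,\ A_t^Ty\le c\},\qquad f(s,t,y)=\sum_iy_ie^{st(h_i+\epsilon)}.$$

The set $Y$ is compact, because $A$ has no zero row. By duality, $\lambda(P^{[s]})$ is the maximum of $f(s,t,y)$ over $Y$. On $Y$ we also have

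$$f(0,t,y)\le\phi_P(t)\le\kappa^{1-t}v^*\le v^*.$$

So $f(0,t,y)=v^*$ only if $t=1$ and $y$ is dual optimal.

If (9) fails, there are $s_l\downarrow0$ and $(t_l,y_l)\in Y$ with $f(s_l,t_l,y_l)\ge v^*$. Passing to a subsequence, we may assume that $(t_l,y_l)$ converges. Its limit must be $(1,y)$ with $y$ dual optimal. Since $f(0,t_l,y_l)\le v^*$, the mean value theorem gives $s_l'\in(0,s_l)$ with $\partial_sf(s_l',t_l,y_l)\ge0$. In the limit, $\sum_iy_i(h_i+\epsilon)\ge0$. This contradicts (8) and proves (9).

Fix an $s$ satisfying (9). By Theorem 1, an integer vector satisfies the exceptional rows at cost $O(n^2\lambda(P^{[s]})^n)=O(\rho_2^n(v^*)^n)$, where $\rho_2<1$. The sum of our two integer vectors is feasible for $P^{\otimes n}$. Since $R_n\ge1$ always, (iii) follows. □

## 5. Proof of Theorem 4

Normalize $b_i=1$, and write $\psi=\psi_P$. The largest entry in column $J$ of $P^{\otimes n}$ is $\mu_J=\prod_k\mu_{j_k}$. A feasible integer vector uses only columns with $\mu_J\le1$, and on these columns $c_J\le c_J\mu_J^{-s}$ for $s\ge0$. Relaxed optima are multiplicative by duality, so

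$$v(P^{\otimes n})\le\psi(s)^n\quad\text{for every } s\ge0.$$

For the reverse bound, we construct a fractional solution supported on columns with very small entries and then round it. Fix $j_0$ with $\mu_{j_0}<1$. This column shows that $\psi(s)\to\infty$ as $s\to\infty$. Hence $\psi$ attains its minimum at some $s\ge0$, which we now fix. For a vector $x$ attaining $\psi(s)$, define

$$q_j=\frac{c_j\mu_j^{-s}x_j}{\psi(s)},\qquad\ell(x)=\sum_jq_j\ln\mu_j.$$

The $q_j$ form a probability distribution.

The function $\psi$ is a maximum of finitely many smooth functions, one for each vertex of the polytope $\{x\ge0:Ax\le\mathbf 1\}$. So the right and left derivatives of $\ln\psi$ at $s$ are, respectively, the largest and smallest values of $-\ell(x)$ over optimal vertices. By minimality, some optimal vertex has $\ell\le0$. If $s>0$, some optimal vertex also has $\ell\ge0$. Taking a convex combination if necessary, we obtain an optimal $x$ with

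$$\ell\le0,\qquad s\ell=0.\tag{10}$$

For large $n$, let $k=\lceil2n^{2/3}/\ln(1/\mu_{j_0})\rceil$ and $N=n-k$. Let $G$ be the set of sequences $J$ of length $N$ with $|\ln\mu_J-N\ell|\le n^{2/3}$. By Chebyshev's inequality, $q^{\otimes N}(G)\ge1/2$ for large $n$. For $J\in G$, (10) gives

$$\mu_J\le e^{n^{2/3}},\qquad c_J(x^{\otimes N})_J=\psi(s)^N(q^{\otimes N})_J\,\mu_J^s\ge\psi(s)^N(q^{\otimes N})_J\,e^{-sn^{2/3}}.$$

Restrict $x^{\otimes N}$ to $G$, and tensor it with $k$ copies of the unit vector $e_{j_0}$. The result $z$ is feasible for the relaxation of $P^{\otimes n}$, and

$$\sum_Jc_Jz_J\ge\psi(s)^ne^{-O(n^{2/3})}.\tag{11}$$

Every column in the support of $z$ has entries at most $1/\gamma$, where $\gamma=e^{n^{2/3}}$.

Let the $X_J$ be independent Poisson variables with means $z_J/4$. Since $e^u-1\le(e-1)u$ on $[0,1]$, each row $I$ satisfies

$$\mathbf P\Big(\sum_J\gamma a_{IJ}X_J>\gamma-1\Big)\le e^{1-\gamma+(e-1)\gamma/4}\le e^{1-\gamma/2}.$$

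There are only $m^n$ rows. So for large $n$, with probability at least $1/2$, the vector $X+e_J$ is feasible for every $J$ in the support of $z$. The Poisson identity $\mathbf E[X_JH(X)]=(\mathbf EX_J)\,\mathbf EH(X+e_J)$, applied with $H$ the indicator of feasibility, now gives

$$v(P^{\otimes n})\ge\sum_Jc_J\,\mathbf E[X_JH(X)]\ge\frac18\sum_Jc_Jz_J.$$

Together with (11), this proves the theorem. □
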